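# The Exact Cost of Uncoordinated Power-Law Steplengths in Stochastic Iterative Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the steplength coordination in the stochastic iterative Tikhonov method of Koshal, Nedić and Shanbhag can be relaxed among power-law schedules. Player $i$ uses steplength $k^{-a_i}$ and all players use regularization $k^{-b}$, where $0<b<a_i<1-b$. For monotone Lipschitz maps on compact convex product sets, and martingale-difference noise with bounded moments of every order, we compute the exact worst-case almost sure exponents of the tracking error and of the residual. With two distinct steplength exponents, the iterates always approach the solution set, but they may miss the least-norm solution. With three, they may have accumulation points that are not solutions, even under bounded independent noise and although any two of the three exponents are safe together. The lower bounds come from a problem in which a slow player stores the noise of a fast player and releases it in rare bursts.

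## I. Introduction

Let $K=K_1\times\cdots\times K_N$ be a product of closed convex sets, and let $F$ be a monotone Lipschitz map that can only be sampled with noise. The Cartesian stochastic variational inequality $\mathrm{VI}(K,F)$ asks for $x^*\in K$ such that
$$(x-x^*)^TF(x^*)\ge0\qquad\text{for all }x\in K .$$
Koshal, Nedić and Shanbhag [1] proposed a distributed method in which each player makes one regularized projection step per sample:
$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_{k,i}\big(F_i(x^k)+\varepsilon_kx_i^k+w_i^k\big)\big].\tag{PITR}$$
Their players may choose different steplengths, subject to a coordination requirement. We ask what happens without that requirement. We keep the regularization common and take
$$\alpha_{k,i}=k^{-a_i},\qquad \varepsilon_k=k^{-b},\qquad 0<b<a_i<1-b,\qquad k\ge2.\tag{1}$$
These are the inequalities of [1, Lemma 4], imposed on each player separately. Write $a=\min_ia_i$ and $A=\max_ia_i$. Two conclusions of [1] are at stake.

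*a) Tracking:* The distance from $x^k$ to the solution $y^k$ of $\mathrm{VI}(K,F+\varepsilon_kI)$ tends to zero. Equivalently, $x^k$ converges to the least-norm solution.

*b) Approach to the solution set:* Every accumulation point is a solution. For compact $K$, this means that the residual $R(x)=|x-\Pi_K[x-F(x)]|$ tends to zero along the iterates.

Let $\tau_{\rm tr}$ be the supremum of all $\tau\ge0$ such that $|x^k-y^k|=O(k^{-\tau})$ almost surely on every problem with compact $K$ and noise with bounded moments (Assumption 1 below). Define $\tau_{\rm res}$ in the same way for $R(x^k)$. We prove that
$$\tau_{\rm tr}=\min\Big\{1-A-b,\ \frac{(a-b-\gamma_1)_+}2\Big\},\qquad \tau_{\rm res}=\min\Big\{b,\ \frac{(a-b-\gamma_2)_+}2\Big\},\tag{2}$$
where
$$\gamma_1=\min\{b,\ A-a\},\qquad \gamma_2=\max_j\ \min\{b,\ a_j-a,\ A-a_j\}.$$
Moreover, a) can fail when $a-b<\gamma_1$, and b) can fail when $a-b<\gamma_2$. The loss $\gamma_2$ is caused by a player of *intermediate* speed. Thus no condition on only the largest and smallest steplengths can characterize b).

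The closest results keep the players on a single timescale. For the schedules (1), Assumption 2(a) of [1] forces $A=a$. So does the coordination condition of Iusem, Jofré and Thompson [2], which here reads $\sum_k(\alpha_{k,\max}-\alpha_{k,\min})^2/(\alpha_{k,\min}\varepsilon_k)<\infty$. Deterministic partially coordinated schemes are studied in [3]. With a common steplength, Sohrabi et al. [4] (without constraints) and Kim and Alacaoglu [5] (with constraints) obtain expected last-iterate residuals of order $k^{-1/4}$ for anchored methods. Their proofs compare the iterates with a noise-free run. We use that idea at many horizons at once.

Work on separated timescales includes the local analysis of games in [6] and the rates for nonlinear two-timescale recursions in [7], [8]. Sarkar and Aggarwal [8] prove a sharp lower bound in which a nonlinearity turns fast noise into a slow bias. Our example starts from such an effect. In [8], however, the stability constants are fixed and the iterates still converge. I know of no earlier matching bounds for (PITR) with unequal exponents, and of no earlier separation between two and three timescales for it.

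The paper has two parts.

1) *Upper bounds.* We compare the iterates with noise-free runs restarted at geometrically spaced times, and show that these runs slow down. This estimate is inspired by the regularizing effect of Brézis [9] and by the analyticity of linear angle-bounded semigroups, due to Baillon and Haddad [10].

2) *Lower bounds.* A constraint rectifies the noise of a fast player, which sustains a quasi-periodic motion of a slower player. On the rare occasions when all phases align, the stored energy returns to the fast player. A third, still slower player makes this excursion violate the equilibrium conditions.

Section II fixes the setting. Sections III and IV prove the upper and lower bounds. Section V evaluates (2) on examples, and Section VI concludes.

We write $|v|$ for the Euclidean norm and $s_+=\max\{s,0\}$. For a set $S$ of players, $v_S$ is the corresponding subvector. Constants $C$ may depend on the problem and on fixed parameters, but not on time.

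## II. Problem Description

**Assumption 1.** *(a) Each $K_i$ is a nonempty compact convex subset of a Euclidean space. (b) $F$ is monotone and Lipschitz on $K$. (c) For a filtration $\{\mathcal F_k\}$, the initial point $x^2\in K$ is $\mathcal F_2$-measurable, $w^k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[w^k\mid\mathcal F_k]=0$, and $\sup_k\mathbb E|w^k|^q<\infty$ for every $q\geq 1$.*

The schedules (1) are in force throughout. If $x^*$ is the least-norm solution, then $|y^k|\le|x^*|$ and $y^k\to x^*$ [1, Lemma 3 and its proof]. The residual $R$ is Lipschitz and vanishes exactly at solutions.

We use two standard inequalities for martingale differences $d_1,\dots,d_T$. Burkholder's maximal inequality [11] states that
$$\Big\|\max_t\Big|\sum_{k\le t}d_k\Big|\Big\|_{L^q}\le C_q\Big\|\Big(\sum_k d_k^2\Big)^{1/2}\Big\|_{L^q}\qquad(q\ge2).$$
Azuma's inequality [12] states that $\mathbb P(|\sum_k d_k|>\lambda B\sqrt T)\le2e^{-\lambda^2/2}$ if all $|d_k|\le B$.

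All estimates are made on a window $n/2\le k\le n$ with $n$ large. Put
$$\alpha=n^{-a},\qquad\beta=n^{-A},\qquad\varepsilon=n^{-b},\qquad\delta=\sqrt{\alpha/\varepsilon}.$$
By (1), $\alpha=o(\varepsilon)$ and $1/(n\beta)=o(\varepsilon)$. In the spirit of Rosen [13], we weight the players:
$$D_k=\mathrm{diag}(\alpha_{k,i}I),\qquad\|v\|_k^2=v^TD_k^{-1}v .$$
Since $K$ is a product, $\Pi_K$ is also the projection in the norm $\|\cdot\|_k$, so it is nonexpansive in that norm. These norms increase with $k$ and are uniformly comparable on the window. Also $\beta\|v\|_n^2\le|v|^2\le\alpha\|v\|_n^2$.

**Lemma 1.** *Fix $L$. For large $n$, $k\in[n/2,n]$, and vectors $e,G,f$ with $G^Te\ge0$ and $|G|\le L|e|$,*
$$\|e-D_k(G+\varepsilon_ke+f)\|_k^2\le\|e\|_{k-1}^2-\tfrac32\varepsilon|e|^2-2e^Tf+2f^TD_kf.\tag{3}$$
*The right side is at most $\|e\|_{k-1}^2-\varepsilon|e|^2+3|f|^2/\varepsilon$.*

*Proof:* Expanding the square bounds the left side by
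$$\|e\|_k^2-2\varepsilon|e|^2-2e^Tf+C\alpha|e|^2+2f^TD_kf .$$
Further, $\|e\|_k^2\le\|e\|_{k-1}^2+C|e|^2/(n\beta)$. Both $\alpha$ and $1/(n\beta)$ are $o(\varepsilon)$, which gives (3). The last claim follows from $2|e||f|\le\varepsilon|e|^2/2+2|f|^2/\varepsilon$. ■

## III. Upper Bounds Without Coordination

### *A. Noise-Free Orbits*

An *orbit* is a sequence $z^k\in K$ that follows (PITR) with $w^k=0$ from some starting time. Its increments are $v^k=z^{k+1}-z^k$, and its *speed* is $\omega_k=\|v^k\|_k$.

**Lemma 2.** *For large $n$, the following hold on the window.*

*(a) Every orbit satisfies $\omega_k^2\le\omega_{k-1}^2-\frac\varepsilon2|v^{k-1}|^2+C\varepsilon/n^2$.*

*(b) If the orbits $z,\tilde z$ have speeds at most $\Omega$ at time $n-1$, where $\Omega\ge1/n$, then*
$$\varepsilon|z^n-\tilde z^n|^2\le C\Omega\|z^n-\tilde z^n\|_n,\qquad|z^n-y^n|\le\frac{C\Omega}{\varepsilon\sqrt\beta},\qquad R(z^n)\le C\Big(\varepsilon+\frac\Omega{\sqrt\beta}\Big).$$

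*Proof:* (a) The vector $\nu^k=-D_k^{-1}v^k-F(z^k)-\varepsilon_kz^k$ is normal to $K$ at $z^{k+1}$. Hence $(\nu^k-\nu^{k-1})^Tv^k\ge0$. By Cauchy–Schwarz,
$$\omega_k\le\|v^{k-1}-D_k(G+\varepsilon_kv^{k-1}+f)\|_k,$$
where $G=F(z^k)-F(z^{k-1})$ and $f=(D_k^{-1}-D_{k-1}^{-1})v^{k-1}+(\varepsilon_k-\varepsilon_{k-1})z^{k-1}$. Since $|f|\le o(\varepsilon)|v^{k-1}|+C\varepsilon/n$, Lemma 1 gives the claim.

(b) Let $g=F(z^n)+\varepsilon z^n+\nu^{n-1}$, and define $\tilde g$ likewise. Then $g=-D_{n-1}^{-1}v^{n-1}+O(|v^{n-1}|+\varepsilon/n)$. Thus $|D_n^{1/2}g|\le C\Omega$ and $|g|\le C\Omega/\sqrt\beta$. Strong monotonicity gives $\varepsilon|z^n-\tilde z^n|^2\le(g-\tilde g)^T(z^n-\tilde z^n)$ and $\varepsilon|z^n-y^n|\le|g|$. Finally, $z^n=\Pi_K[z^n+\nu^{n-1}]$, so $R(z^n)\le|g-\varepsilon z^n|$. ■

Fix $\theta>0$ with $2\theta<1-A-b$, and put $Q=n^\theta$. For a set $S$ of players, let $\alpha_S=\max_{i\in S}\alpha_{n,i}$, with $\alpha_\emptyset=0$.

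**Lemma 3.** *Under Assumption 1, almost surely the following holds for all large $n$, all integers $T\in[1/(\alpha\varepsilon),n/4]$ and all $S$. If $z$ is the orbit with $z^{n-2T}=x^{n-2T}$ and $e^k=x^k-z^k$, then, with $k$ ranging over $[n-2T,n]$,*
$$X:=\max_k\|e^k\|_n^2+\varepsilon\sum_k|e^k|^2\le Q\alpha T,\qquad Y:=\max_k\|e_S^k\|_n\le Q\sqrt{\alpha_S}\,\delta T .$$

*Proof:* Let $W=1+\max_{n/2\le k\le n}|w^k|$. The moment assumption gives $\|W\|_{L^q}\le n^{o(1)}$ for each $q$. Summing (3) with $f=w^k$ yields
$$X\le C\alpha TW^2+C\max_t\Big|\sum_{k<t}(e^k)^Tw^k\Big|.$$
The square function of this martingale is at most $W\sqrt{X/\varepsilon}$. Burkholder's and Hölder's inequalities therefore give
$$\|X\|_{L^q}\le n^{o(1)}\big(\alpha T+(\|X\|_{L^q}/\varepsilon)^{1/2}\big).$$
The norm is finite because $K$ is compact. Since $1/\varepsilon\le\alpha T$, we get $\|X\|_{L^q}\le n^{o(1)}\alpha T$.

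Nonexpansiveness on the block $S$ alone gives
$$\|e_S^{k+1}\|_k^2\le\|e_S^k\|_{k-1}^2+C|e^k||e_S^k|-2(e_S^k)^Tw_S^k+C\alpha_SW^2 .$$
Here $|e_S^k|\le\sqrt{\alpha_S}\,Y$ and $\sum_k|e^k|\le C\sqrt{TX/\varepsilon}$. The martingale has square function at most $CWY\sqrt{\alpha_ST}$. Hence
$$\|Y\|_{L^{2q}}^2\le n^{o(1)}\big(\|Y\|_{L^{2q}}\sqrt{\alpha_S}(\delta T+\sqrt T)+\alpha_ST\big).$$
As $\delta^2T\ge1$, this implies $\|Y\|_{L^{2q}}\le n^{o(1)}\sqrt{\alpha_S}\,\delta T$. Markov's inequality with $q$ large, a union bound over the at most $2^Nn$ pairs $(S,T)$, and the Borel–Cantelli lemma finish the proof. ■

Define the horizons and the players that are slow at each horizon:
$$T_m=\Big\lceil\frac{Q^m}{\alpha\varepsilon}\Big\rceil,\qquad S_m=\{i:a_i>a+(m-1)\theta\},\qquad m=0,\dots,M.$$
Here $M$ is the first index with $S_M=\emptyset$. It does not depend on $n$. We have $Q^M\le Q^2n^{A-a}$, so $T_M\le2Q^2/(\beta\varepsilon)\le n/4$.

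Let $z_m$ be the orbit that starts from $x^{n-2T_m}$ at time $n-2T_m$. Put
$$\omega_*=\frac1{n\sqrt\beta},\qquad h_m=\delta\sqrt{\alpha_{S_m}},\qquad\Omega_m=Q^2\omega_*+\max_{n-T_m\le k<n}\omega_k(z_m).$$
The next lemma shows that the final speed of $z_m$ is governed by the slow players only.

**Lemma 4.** *Under Assumption 1, almost surely $\Omega_m\le CQ^3(\omega_*+h_m)$ for all large $n$ and all $m\le M$.*

*Proof:* The $h_m$ are nonincreasing and $M$ is fixed. It therefore suffices to prove
$$\Omega_M\le2Q^2\omega_*,\qquad\Omega_m\le C(\Omega_{m+1}+Q^3h_m)\quad(m<M).\tag{4}$$
Fix $m$, and drop that index from $z,T,S,h$. We may assume that $\Omega_m>2Q^2\omega_*$.

*Step 1: an interval of nearly constant speed.* The additive errors in Lemma 2(a) total at most $CQ^2\omega_*^2=o(\Omega_m^2)$. So on $[n-2T,n-T]$ we have $\omega_k\ge\Omega_m/3\ge1/(3n)$, and $\omega_l\le(1+o(1))\omega_k$ for $k\le l$. Also $\omega_k\le C$.

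Take $\lceil\log^2n\rceil$ consecutive subintervals of length $\ell=\lfloor T/\lceil\log^2n\rceil\rfloor$. The speed cannot halve on every one of them. So on one of them, say $[s_0,t]$, we have
$$\omega/3\le\omega_k\le2\omega,\qquad\text{where }\omega:=\omega_{s_0}\ge\Omega_m/3 .$$
Lemma 2(a) gives $\sum_{k=s_0}^{t-1}|v^k|^2\le C\omega^2/\varepsilon$. Players outside $S$ have steplengths at least $Q/(\varepsilon T)$. Their contribution to $\sum_{k=s_0}^{t-1}\omega_k^2$ is thus at most $C\omega^2T/Q=o(\ell\omega^2)$. Consequently,
$$\sum_{k=s}^{t-1}\|v_S^k\|_k^2\ge\ell\omega^2/20\qquad\text{whenever }s_0<s\le s_0+\ell/2 .\tag{5}$$
This is impossible if $m=M$, which proves the first part of (4).

*Step 2: comparison with the older orbit.* Let $m<M$, and write $\tilde z=z_{m+1}$, $\tilde\Omega=\Omega_{m+1}$ and $e=z-\tilde z$. Since $2T<T_{m+1}\le2QT$, the speed of $\tilde z$ is at most $\tilde\Omega$ on $[n-2T,n)$. Applying Lemma 3 to both orbits gives, on $[n-2T,n]$,
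$$\sum_k|e^k|^2\le CQ^2\delta^2T,\qquad\|e_S^k\|_n\le CQ^2hT,\qquad|e_S^k|^2\le\alpha_S\|e^k\|_n^2\le CQ^2h^2\varepsilon T.\tag{6}$$
By averaging, choose $s$ as in (5) with $|e^{s-1}|\le Q^2\delta$.

Put $f^k=(F(z^k)+\varepsilon_kz^k)_S$, and define $\tilde f^k$ likewise. The projection inequality for $z$ is
$$\big((D_k^{-1}v^k)_S+f^k\big)^T(u-z_S^{k+1})\ge0\qquad\text{for all }u\in\textstyle\prod_{i\in S}K_i,\tag{7}$$
and the same holds for $\tilde z$. Taking $u=z_S^k$ gives $\|v_S^k\|_k^2\le-(f^k)^Tv_S^k$. Using (7) for $\tilde z$ at step $k-1$, with $u=\tilde z_S^{k+1}$, gives $-(\tilde f^{k-1})^T\tilde v_S^k\le\tilde\Omega^2$. Therefore
$$\|v_S^k\|_k^2\le(\tilde f^{k-1}-f^k)^Tv_S^k-(\tilde f^{k-1})^T(e_S^{k+1}-e_S^k)+\tilde\Omega^2 .$$
Since $|\tilde f^{k-1}-f^k|\le C(|e^k|+\tilde\Omega)$, the first term on the right is at most $\frac12\|v_S^k\|_k^2+C\alpha_S|e^k|^2+C\tilde\Omega^2$. Summation by parts and (6) yield
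$$\frac12\sum_{k=s}^{t-1}\|v_S^k\|_k^2\le C\ell\tilde\Omega^2+CQ^2h^2T+(\tilde f^{s-1})^Te_S^s-(\tilde f^{t-1})^Te_S^t+\sum_{k=s}^{t-1}(\tilde f^k-\tilde f^{k-1})^Te_S^{k+1}.\tag{8}$$

*Step 3: the last three terms.* Use (7) for $\tilde z$ at step $t-1$ with $u=z_S^t$, and for $z$ at step $s-1$ with $u=\tilde z_S^s$. This gives
$$-(\tilde f^{t-1})^Te_S^t\le\tilde\Omega\|e_S^t\|_n,\qquad(f^{s-1})^Te_S^s\le2\omega\|e_S^s\|_n .$$
By the choice of $s$, we also have $(\tilde f^{s-1}-f^{s-1})^Te_S^s\le CQ^2h\|e_S^s\|_n$.

Lemma 2(a), applied to $\tilde z$, gives $\sum_{k=s}^{t-1}|\tilde f^k-\tilde f^{k-1}|^2\le C\tilde\Omega^2/\varepsilon$. By Cauchy–Schwarz and (6), the last sum in (8) is at most $CQhT\tilde\Omega$. Combining these bounds with (5) and (6), we obtain
$$\ell\omega^2\le C\ell\tilde\Omega^2+CQ^2hT(\omega+\tilde\Omega+Q^2h).$$
Since $T/\ell\le Q$, it follows that $\omega\le C(\tilde\Omega+Q^3h)$. This proves (4). ■

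### *B. Almost Sure Rates*

**Proposition 1.** *Let (1) and Assumption 1 hold. For every $\eta>0$, almost surely,*
$$|x^n-y^n|=O\big(n^{\eta-(1-A-b)}+n^{\eta-(a-b-\gamma_1)/2}\big),\qquad R(x^n)=O\big(n^{\eta-b}+n^{\eta-(a-b-\gamma_2)/2}\big).$$

*Proof:* Take $3\theta\le\eta$. Lemma 3 gives
$$|x^n-z_m^n|^2\le CQ^{m+1}\delta^2,\qquad\|z_m^n-z_{m+1}^n\|_n^2\le CQ^{m+2}/\varepsilon.\tag{9}$$
Let $m_*$ be the first index with $h_{m_*}<\omega_*$; it exists because $h_M=0$. For $m<m_*$, Lemma 4 bounds both $\Omega_m$ and $\Omega_{m+1}$ by $CQ^3h_m$. Also $h_m^2\le\delta^2\alpha Q^{1-m}$. So Lemma 2(b) and (9) give $\varepsilon|z_m^n-z_{m+1}^n|^2\le CQ^{9/2}\delta^2$.

Telescoping from $z_0$ gives $|x^n-z_{m_*}^n|\le CQ^3\delta n^{b/2}$. The first inequality in (9) bounds the same distance by $CQ^{3/2}\delta n^{(A-a)/2}$. Thus
$$|x^n-z_{m_*}^n|\le CQ^3\delta n^{\gamma_1/2}.$$
Since $\Omega_{m_*}\le CQ^3\omega_*$, Lemma 2(b) gives $|z_{m_*}^n-y^n|\le CQ^3/(n\beta\varepsilon)$ and $R(z_{m_*}^n)\le CQ^3\varepsilon$. This proves the tracking bound, and also
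$$R(x^n)\le CQ^3(\varepsilon+\delta n^{b/2}).\tag{10}$$

Now let $\gamma'=\max_j\min\{a_j-a,A-a_j\}$, and let $m\le M$ be the first index with $(m-1)\theta\ge\gamma'$. Every $i\in S_m$ has $a_i-a>\gamma'$, and hence $A-a_i\le\gamma'$. So $h_m\le\delta\sqrt\beta\,n^{\gamma'/2}$. Lemmas 2(b) and 4 give $R(z_m^n)\le CQ^3(\varepsilon+\delta n^{\gamma'/2})$, while (9) gives $|x^n-z_m^n|\le CQ^{3/2}\delta n^{\gamma'/2}$. Thus (10) also holds with $n^{\gamma'/2}$ in place of $n^{b/2}$. Since $\gamma_2=\min\{b,\gamma'\}$, the proof is complete. ■

The convergence statement extends to the unbounded sets allowed in [1].

**Corollary 1.** *Let (1) and Assumption 1(b),(c) hold, let the $K_i$ be closed and convex, and let a solution exist. If $2a>A+b$ or $a>2b$, then $x^k$ converges almost surely to the least-norm solution $x^*$.*

*Proof:* The hypothesis says that $a-b>\gamma_1$. Intersect each $K_i$ with the ball of radius $|x^*|+1$ about the origin. This leaves $y^k$ unchanged. Run (PITR) on the truncated sets, starting from $x^*$, with the same errors $w^k$. By Proposition 1, this run $\check x^k$ converges to $x^*$. The ball constraints are eventually inactive, so $\check x^k$ eventually follows the original recursion.

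For $e=x-\check x$ and large $k$, Lemma 1 with $f=0$ and $n=k$ then gives $\|e^{k+1}\|_k^2\le(1-k^{-A-b})\|e^k\|_{k-1}^2$. Hence $e^k\to0$. ■

## IV. Matching Lower Bounds

### *A. The Construction*

We treat two cases together.

- *Tracking case:* choose $j$ with $a_j=A$, and put $\gamma=\gamma_1$ and $V=\{0\}$.
- *Residual case:* choose $j$ attaining $\gamma_2$, and put $\gamma=\gamma_2$ and $V=[0,1]$.

Write $\alpha_k=k^{-a}$, $\mu_k=k^{-a_j}$ and $\mu=\mu_n$. Then
$$\varepsilon\le n^{-\gamma},\qquad\mu/\alpha\le n^{-\gamma},\qquad\text{and, in the residual case, }\ \beta/\mu\le n^{-\gamma}.\tag{11}$$
Fix $\tau\ge0$ with $\tau>(a-b-\gamma)/2$. Put $U=n^{-\tau}/2$ and $p=\gamma/(a-b)$, so that $\delta^p=n^{-\gamma/2}$. Choose $\kappa>0$ such that, for large $n$,
$$U\delta^p\le\delta n^{-\kappa},\qquad\delta+\sqrt\varepsilon\le n^{-2\kappa}.\tag{12}$$
Let $\vartheta=\kappa/(p+2)$ and $\chi=n^{-\vartheta}$. Choose an integer $d\ge2$ with $4/(d-1)<\vartheta$.

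We need frequencies whose phases rarely align. The proof of the next lemma is the standard measure argument from Diophantine approximation.

**Lemma 5.** *There are $\lambda_1,\dots,\lambda_d\in[0,1]$ and $c_d\in(0,1)$ such that $\Delta(t)=\frac1d\sum_l(1-\cos\lambda_lt)$ satisfies*
$$c_d\min\{t^2,|t|^{-4/(d-1)}\}\le\Delta(t)\le t^2/2\qquad(t\neq0).$$

*Proof:* Let $\langle r\rangle$ be the distance from $r$ to $\mathbb Z$, and set $\lambda_1=1$. For an integer $i\ge1$, the set of $(\lambda_2,\dots,\lambda_d)$ with $\max_{l\ge2}\langle i\lambda_l\rangle<\frac14i^{-2/(d-1)}$ has measure $2^{1-d}i^{-2}$. These measures sum to less than one. Choose a point outside all the sets.

If $t=2\pi(i+r)$ with $i\ge1$ and $|r|\le1/2$, then
$$\max_l\langle(i+r)\lambda_l\rangle\ge\max\{|r|,\ \tfrac14i^{-2/(d-1)}-|r|\}\ge\tfrac18i^{-2/(d-1)}.$$
Since $1-\cos2\pi r\ge8\langle r\rangle^2$ and $\Delta$ is even, the lower bound follows for $|t|\ge\pi$. For $|t|\le\pi$, the term $l=1$ suffices. The upper bound is immediate. ■

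In $\mathbb R^{2d+1}$, let $\mathbf 1$ be the all-ones vector, and let $g_1,g_1',\dots,g_d,g_d'$ be an orthonormal basis of $\mathbf 1^\perp$. Define a skew-symmetric matrix $J$ by $J\mathbf 1=0$, $Jg_l=\lambda_lg_l'$ and $Jg_l'=-\lambda_lg_l$. Put
$$g=\frac1{2\sqrt d}\sum_lg_l,\qquad c=4g-\frac{\mathbf 1}{2d+1}.$$
Choose $\varrho>0$ such that $c^Tz\le1$ on $[-\varrho,\varrho]^{2d+1}$.

For $s\le1$ and $u\in[0,1]$, let
$$\Psi(s,u)=\int_0^{s_+}\min\{r,\ ur^p\}\,dr .$$
This function is convex in $s$ and concave in $u$. Its partial derivatives vanish for $s\le0$. For $s>0$, we have $\Psi_s=\min\{s,us^p\}$ and
$$\Psi_u=\frac{\big(s^{p+1}-u^{(1+p)/(1-p)}\big)_+}{p+1}\quad(p<1),\qquad\Psi_u=\frac{s^{p+1}}{p+1}\quad(p\ge1).$$
Both derivatives are Lipschitz; for $\Psi_s$, note that $pus^{p-1}\le p$ wherever $us^p\le s$. Moreover,
$$\Psi_u(s,u)\ge r^{p+1}\qquad\text{if }r>0,\ s\ge2r\text{ and }ur^p\le r.\tag{13}$$

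The decision variable is
$$x=(q,z,u,v)\in[0,1]^{2d+1}\times[-\varrho,\varrho]^{2d+1}\times[0,1]\times V.$$
A player with exponent $a$ controls $q$ and $u$, player $j$ controls $z$, and a player with exponent $A$ controls $v$. These players may coincide. Any other player has $K_i=\{0\}$. Define
$$F(q,z,u,v)=\big(z,\ \ -q-Jz+\Psi_s(c^Tz,u)\,c,\ \ v-\Psi_u(c^Tz,u),\ \ -u\big).\tag{14}$$
This is a skew-symmetric linear map plus the saddle operator of $\Psi(c^Tz,u)$, so it is monotone and Lipschitz. Since $F(0)=0$, we have $y^k=x^*=0$.

To define the noise, let $n$ run through the powers of two, starting at $4$. For $n/2\le k\le n$, put
$$t_k=-\sum_{l=k}^{n-1}\mu_l,\qquad\bar z^k=\delta\big((1-\chi)\mathbf 1+e^{t_kJ}g\big).$$
Since $|g|=1/2$, the coordinates of $\bar z^k$ lie in $[\delta/4,2\delta]$ for large $n$. Also
$$c^T\bar z^k=\delta(\chi-\Delta(t_k)).\tag{15}$$
Only the block $q$ receives noise. For $n/2\le k<n$, it is
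$$w_l^k=\sqrt{2\varepsilon_k/\alpha_k}\ \bar z_l^k\,\xi_l^k,$$
where the $\xi_l^k$ are independent uniform signs. The noise is thus symmetric and independent over time, and $|w_l^k|\le3$.

### *B. Rectified Noise*

The next lemma shows that the projection turns this noise into an average force $\varepsilon_k\bar z^k$. That force cancels the regularization along $\bar z^k$. The proof squares a queueing recursion, a device due to Kingman [14].

**Lemma 6.** *Define $\bar q^{n/2}=0$ and $\bar q^{k+1}=[\bar q^k-\alpha_k(\bar z^k+w^k)]_+$ coordinatewise. Almost surely, for all large dyadic $n$, we have $|\bar q^k|\le C\varepsilon\delta\log^2n$ on the window, and*
$$\Big|\sum_{k\in I}(\bar q^k-\varepsilon_k\bar z^k)\Big|\le Cn^{-\kappa}/\delta$$
*for every interval $I\subseteq[n/2,n)$ with $|I|\le\lceil1/\alpha\rceil$.*

*Proof:* We work with one coordinate. By Azuma's inequality and the Borel–Cantelli lemma, eventually $|\sum_I\alpha_kw^k|\le\alpha\sqrt{|I|}\log n$ for all intervals $I$ in the window. Unrolling the recursion gives
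$$\bar q^k\le\max_{T\ge0}\big(\alpha\sqrt T\log n-\alpha\delta T/4\big)=\varepsilon\delta\log^2n .$$
Let $\pi^k=\bar q^{k+1}-\bar q^k+\alpha_k(\bar z^k+w^k)$. Then $0\le\pi^k\le C\alpha$ and $\pi^k\bar q^{k+1}=0$. Squaring the recursion and using $\alpha_k(w^k)^2=2\varepsilon_k(\bar z^k)^2$, we obtain
$$\bar q^k-\varepsilon_k\bar z^k=\frac{(\bar q^k)^2-(\bar q^{k+1})^2}{2\alpha_k\bar z^k}-\frac{(\pi^k)^2}{2\alpha_k\bar z^k}+\alpha_k\Big(\frac{\bar z^k}2+w^k\Big)-\frac{\bar q^kw^k}{\bar z^k}.$$
We sum the four terms over $I$.

- Since $|\bar z^{k+1}-\bar z^k|\le C\mu\delta$, the supremum and total variation of $1/(\alpha_k\bar z^k)$ on $I$ are $O(1/(\alpha\delta))$. Summation by parts bounds the first sum by $C\varepsilon\log^4n/\delta$.
- We have $\sum_I\pi^k\le\varepsilon\delta\log^2n+C\delta+C\sqrt\alpha\log n\le C\delta$. So the second sum is $O(1)$.
- The third sum is $O(1)$.
- In the fourth term, replace $\bar q^k$ by $\min\{\bar q^k,\varepsilon\delta\log^2n\}$, which eventually changes nothing. This gives martingale differences bounded by $C\varepsilon\log^2n$. By Azuma and Borel–Cantelli, all these sums are eventually $O(\varepsilon\log^3n/\sqrt\alpha)=O(\sqrt\varepsilon\log^3n/\delta)$.

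The total is $O((\delta+\sqrt\varepsilon)\log^4n/\delta)$, and (12) finishes the proof. ■

### *C. Almost Sure Bursts*

**Proposition 2.** *Let (1) hold, and let $\tau\ge0$ satisfy $\tau>(a-b-\gamma)/2$. Run (PITR) on the problem above from any initial point. Almost surely, every sufficiently late dyadic window $[n/2,n]$ contains an index $k$ with $|x^k-y^k|\ge n^{-\tau}/2$. In the residual case, $R(x^k)\ge n^{-\tau}/2$ at the same index.*

*Proof:* *Step 1: an approximate trajectory.* Define
$$\zeta^{n/2}=0,\qquad\zeta^{k+1}=(1-\alpha)\zeta^k+\mu_k(\bar q^k-\varepsilon_k\bar z^k).$$
Unroll this recursion, and split the past into blocks of length $\lceil1/\alpha\rceil$. On the $i$th block back, the weights have supremum and total variation $O(\mu e^{-i})$. Lemma 6 and summation by parts give
$$|\zeta^k|\le C\mu n^{-\kappa}/\delta=C(\mu/\alpha)\,\varepsilon\delta n^{-\kappa}.$$
Put $\hat z^k=\bar z^k+\zeta^k$. For fixed $u$, let $H_u(q,z)$ consist of the first two components of (14). This map is monotone and Lipschitz, uniformly in $u$.

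We have $\bar z^{k+1}=\bar z^k+\mu_kJ\bar z^k+O(\mu^2\delta)$. Hence $(\bar q^k,\hat z^k)$ satisfies the same projected recursion as $(q^k,z^k)$, with the same noise and the map $H_{u^k}$, up to an additional force
$$f^k=f_0^k-(0,\phi_kc),\qquad\phi_k=\Psi_s(c^T\hat z^k,u^k).$$
The $q$-component of $f_0^k$ is $-\zeta^k-\varepsilon_k\bar q^k$. Its $z$-component is $(J-\varepsilon_kI)\zeta^k+(\alpha/\mu_k)\zeta^k+O(\mu\delta)$. By Lemma 6, (12) and $\mu\le\varepsilon\delta^2$, we have $|f_0^k|\le C\varepsilon\delta n^{-\kappa}$.

Let $e^k=(q^k-\bar q^k,\ z^k-\hat z^k)$ and $E_k=\mu\|e^k\|_{k-1}^2$. Then $E_k\le|e^k|^2$ and $|z^k-\hat z^k|^2\le CE_k$. Applying (3) to these two blocks gives
$$E_{k+1}\le(1-\mu\varepsilon)E_k+C\mu\varepsilon\delta^2n^{-2\kappa}+C\mu\phi_k\sqrt{E_k}+C\mu^2\phi_k^2.\tag{16}$$

*Step 2: before the phases align.* Let $k_0$ be the first index with $|t_{k_0}|\le\sqrt{2\chi/c_d}$. Then $n-k_0\le1/\mu=o(n)$. For $k<k_0$, Lemma 5, the bound $|t_k|\le n$ and the choice of $d$ give $\Delta(t_k)\ge2\chi$. By (15), $c^T\bar z^k\le-\delta\chi$. Since $|\zeta^k|=o(\delta\chi)$, it follows that $\phi_k=0$.

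Now $E_{n/2}\le C$ and $n\mu\varepsilon\ge n^{1-A-b}$. So (16) yields
$$E_k\le C\delta^2n^{-2\kappa},\qquad|z^k-\bar z^k|\le C\delta n^{-\kappa}=o(\delta\chi)\tag{17}$$
for $3n/4\le k\le k_0$.

In particular, $c^Tz^k<0$ for $3n/4\le k<k_0$. During that period, $(u,v)$ follows the noise-free iteration for the map $(v,-u)$, which fixes the origin. By Lemma 1, $u^{k_0}$ and $v^{k_0}$ are smaller than any fixed power of $1/n$.

*Step 3: while $u$ stays small.* Let $k_1$ be the first $k\in[k_0,n]$ with $u^k>U$, and let $k_1=n$ if there is none. By (15), $c^T\hat z^k\le\delta$. So for $k_0\le k<k_1$, (12) gives $\phi_k\le U\delta^p\le\delta n^{-\kappa}$. Then (16) implies
$$E_{k+1}\le(1+C\mu)E_k+C\mu\delta^2n^{-2\kappa}.$$
There are at most $1/\mu$ such steps, so (17) persists up to $k_1$.

In the residual case, $v$ increases by at most $2\beta U$ in each of these steps. In the tracking case, $v=0$. By (11), in both cases,
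$$v^k\le CUn^{-\gamma}=o(1)\qquad(k_0\le k\le k_1).\tag{18}$$

*Step 4: the burst.* Suppose that $u^k\le U$ on all of $[k_0,n]$. At least $\sqrt\chi/(3\mu)$ consecutive indices $k<n$ have $|t_k|\le\sqrt\chi$. Here we use $\mu\le\delta^2=o(\sqrt\chi)$. At these indices, Lemma 5, (15) and (17) give $c^Tz^k\ge\delta\chi/4$.

Apply (13) with $r=\delta\chi/8$, which is allowed because $U\delta^p=o(\delta\chi)$. By (12), $\delta^{p+1}\ge Un^{\kappa-\gamma}$, and $n^\kappa\chi^{p+2}=1$. Hence
$$\Psi_u(c^Tz^k,u^k)\ge8^{-p-1}\,Un^{-\gamma}/\chi .$$
The opposing force is $v^k+\varepsilon_ku^k=O(Un^{-\gamma})$, by (11) and (18). The constraint $u\le1$ is inactive because $U\le1/2$. So, for a constant $c'>0$, the total increase of $u$ over these steps is at least
$$c'\,U\,\frac{\alpha n^{-\gamma}}{\mu}\,\chi^{-1/2}\ge c'U\chi^{-1/2}>U.$$
This is a contradiction.

Therefore $u^{k_1}>U$, and $|x^{k_1}-y^{k_1}|>U$. In the residual case, the last coordinate of the residual and (18) give $R(x^{k_1})\ge\min\{u^{k_1},1-v^{k_1}\}\ge U$. ■

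We can now assemble the main result.

**Proposition 3.** *For the schedules (1) and the class of problems satisfying Assumption 1, the formulas (2) hold. Moreover, there are problems on boxes, with bounded independent symmetric noise, with the following properties.*

*(a) If $a-b<\gamma_1$, then almost surely $x^k$ does not converge to the least-norm solution.*

*(b) If $a-b<\gamma_2$, then almost surely $x^k$ has an accumulation point that is not a solution.*

*Proof:* Parts (a) and (b) follow from Proposition 2 with $\tau=0$. In view of Propositions 1 and 2, it remains to show that $\tau_{\rm res}\le b$ and $\tau_{\rm tr}\le1-A-b$. Give a player with exponent $A$ the set $[0,1]$ and the map $F(x)=-(1-x)^P$, where $P$ is a positive integer. Use no noise, and give the other players the set $\{0\}$.

For $P=1$, we have $R(x)=1-x$. If $R(x^k)=o(\varepsilon_k)$, then $x^k\to1$ and eventually $F(x^k)+\varepsilon_kx^k>0$. So $x^k$ is eventually strictly decreasing, which is impossible. Hence $\tau_{\rm res}\le b$.

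Given $\tau>1-A-b$, choose $P$ with $2b/P<\tau-(1-A-b)$. Then $1-y^k\sim k^{-b/P}$. Suppose that $|x^k-y^k|=O(k^{-\tau})$. Between $x^k$ and $y^k$ we then have $F'+\varepsilon_k=O(k^{-b+b/P})$, so $|x^{k+1}-x^k|=O(k^{-A-b+b/P-\tau})$. Summing the tail gives $1-x^k=o(k^{-b/P})$. This contradicts $1-x^k\sim1-y^k$. ■

## V. Case Study

### *A. Examples of Schedules*

Table I evaluates Proposition 3. The entry "fails" means that the quantity almost surely does not tend to zero on some problem.

TABLE I: EXACT WORST-CASE EXPONENTS

| $b$ | Steplength exponents | Tracking | Residual |
|---|---|---|---|
| 0.3 | 0.35 | 0.025 | 0.025 |
| 0.3 | 0.35, 0.50 | fails | 0.025 |
| 0.3 | 0.35, 0.65 | fails | 0.025 |
| 0.3 | 0.50, 0.65 | 0.025 | 0.1 |
| 0.3 | 0.35, 0.50, 0.65 | fails | fails |
| 0.2 | 0.55, 0.75 | 0.05 | 0.175 |
| 0.2 | 0.55, 0.65, 0.75 | 0.05 | 0.125 |

With at most two distinct exponents, $\gamma_2=0$, and the mismatch costs nothing in the residual exponent. The last two rows show that an intermediate player worsens that exponent even when all steplengths are square summable.

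### *B. Comparison with the Coordination Conditions*

Assumption 2(a) of [1] consists of two limits. Under (1), the first says $2a>A+b$ and the second says $A=a$. For our class of noise, Corollary 1 removes the second condition, and removes the first when $a>2b$. When $a<2b$, Proposition 3(a) shows that the first is necessary for tracking, up to the case of equality.

The classical exponent $1/2$ also marks the limit of uncoordinated play. If $a\ge1/2$, then $2a>A+b$, so every schedule (1) converges. If $a<1/2$, take the exponents $a,\ a+s,\ a+2s$ and $b=a-s/2$, with $s>0$ small. Then (1) holds and $\gamma_2=s>a-b$, so Proposition 3(b) applies.

These nonconvergent examples also violate the summability condition in [1, Assumption 2(f)]. That violation alone does not explain the failure. By Corollary 1, the same problems converge if all players adopt any one of the three exponents.

### *C. Scope of the Examples*

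The map (14) comes from a monotone Nash game. Give each scalar coordinate to a separate agent, who inherits its steplength. Let that agent's cost be an antiderivative of the corresponding component of $F$ in the agent's own variable. Monotonicity makes this cost convex in that variable.

The noise can also be written as a time-independent function of the state and an i.i.d. sample. Append a noiseless coordinate in $[0,1]$ with zero map, started at $1$. Regularization makes it strictly decreasing, so its value determines $k$. The noise amplitudes are then bounded measurable functions of that coordinate.

## VI. Concluding Remarks

For power-law steplengths with common regularization, (2) gives the exact polynomial cost of dropping coordination under Assumption 1. The losses $\gamma_1$ and $\gamma_2$ come from rare iterations. Indeed, Lemma 3 with $T=\lfloor n/4\rfloor$ bounds the time-averaged squared distance from a noise-free orbit by $n^{o(1)}\delta^2$, whatever the spread of the exponents.

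The results do not decide convergence at the equalities $a-b=\gamma_1$ and $a-b=\gamma_2$, nor subpolynomial factors in the rates. The dimension of the examples grows as $\tau$ approaches the critical value, so better exponents may hold in a fixed dimension. The examples also use a modulated noise variance. Whether the same losses occur under i.i.d. additive noise remains open.
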